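\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\qarq}{\mbox{Q-ARQ}}
\newcommand{\qfec}{\mbox{Q-FEC}}

\begin{document}

\title{On the Buffer Cost of Reliable Quantum Transfer\\ in High Speed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much buffer space reliable transfer needs when packets are qubits, classical messages are free but delayed, and the bandwidth-delay product $W$ is large. Consider a link that loses packets independently with probability $p$, with buffers of $sW$ qubits at the sender and $qW$ at the receiver, where both ends store an entangled pair until they deliver it together. We prove that the optimal throughput at vanishing error, over all protocols whose feedback consists of acknowledgments, tends to
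\[
(1-2p)^+ + \min\{p,1-p\}\cdot\min\{1,\,s,\,q/(1-p)\}.
\]
Time sharing between ARQ and FEC attains this value. The formula also holds for arbitrary classical feedback if $p\le 1/2$ or $1/(1-p)$ is an integer. We then allow arbitrary feedback, delivery times and repeaters on a path of forward-directed links with arrival probabilities $\eta_\ell\le1/2$ and round-trip times $W_\ell$. Whatever the bandwidth, throughput $\rho$ at vanishing error asymptotically requires $\rho\sum_\ell(\lfloor1/\eta_\ell\rfloor-1)W_\ell$ qubits of buffer in total. Hop-by-hop ARQ is within a factor $1+O(\max_\ell\eta_\ell)$ of this bound.
\end{abstract}

\section{Introduction}

A transport protocol can deal with packet loss by waiting for feedback, as in Automatic Repeat Request (ARQ), or by adding redundancy, as in Forward Error Correction (FEC). Ghaderi and Towsley~\cite{gt} asked which mechanism scales better as the bandwidth-delay product $W$ grows. They compared the buffer occupancy of two selective repeat protocols, and closed by asking what happens when buffer space is limited. Behind that comparison lies a broader question: what is the best throughput that \emph{any} protocol can obtain from given buffers?

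For classical packets, buffers do not limit throughput to first order. A block code of length $\sqrt W$ approaches the capacity $1-p$ of a link with loss probability $p$, with vanishing error and $o(W)$ buffer space. For quantum packets, which cannot be copied, the question is of first-order importance. FEC alone achieves only $(1-2p)^+=\max\{0,1-2p\}$, while two-way classical communication restores $1-p$~\cite{bds}. The standard way to use feedback stores one qubit for a whole round trip for each packet sent, including every packet that turns out to be lost. This is a recognized bottleneck in quantum repeater design~\cite{jones}.

The known capacity bounds for links and repeater chains~\cite{bds,tgw,plob,pir} allow unlimited memory and instantaneous feedback. They leave open whether the bottleneck can be coded away. A sender might entangle a small buffer with a huge number of packets, concentrate the entanglement on those that arrive, or use old entanglement to protect new packets. We bound what all such strategies can achieve.

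The results are as follows.
\begin{itemize}
\item We find the exact asymptotic throughput of an erasure link for every loss probability and every pair of buffer sizes linear in $W$ (Theorem~\ref{t:exact}). Time sharing between ARQ and FEC is optimal, and full throughput needs $W$ qubits at the sender and $(1-p)W$ at the receiver, to leading order. The theorem assumes that the two ends deliver each entangled pair together. Feedback may be arbitrary if $p\le1/2$ or $1/(1-p)$ is an integer, and consists of acknowledgments otherwise.

\item Under the same delivery rule and with arbitrary feedback, a sender with $S$ qubits delivers at most $S/k$ pairs per round trip, up to an error term, over any $k$-extendible channel (Theorem~\ref{t:finite}). This covers optical fiber of transmissivity at most $1/k$, for any bandwidth and receiver memory.

\item With no rule on delivery times or feedback, buffer costs add along a path (Theorem~\ref{t:path}). At vanishing error, each forward-directed $k$-extendible link requires $k-1$ times the product of the throughput and its round-trip time. The constant $k-1$ is best possible for every odd $k\ge3$.
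\end{itemize}

Section~\ref{s:prot} describes the two basic protocols. Section~\ref{s:finite} bounds all protocols at finite $W$, and Section~\ref{s:asym} derives the scaling laws for links and paths. Extensions, related work and conclusions follow in Sections~\ref{s:ext}--\ref{s:conc}.

\section{Reliable Quantum Transfer Protocols}
\label{s:prot}

The service we study is the delivery of Bell pairs, with one half handed to the application at each end. A delivered pair carries one data qubit by teleportation. Conversely, a protocol for quantum data delivers pairs when it is fed halves of Bell pairs. Both protocols below are standard. We write $\eta=1-p$.

\subsection{ARQ Based Protocol}
In \qarq, also called heralded entanglement generation~\cite{bds,jones}, each transmission causes three events.
\begin{enumerate}
\item \textbf{Send:} the sender creates a Bell pair, buffers one half and transmits the other.
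\item \textbf{Receive:} the receiver buffers the packet if it arrives, and reports whether it did.
\item \textbf{Feedback:} if the packet was lost, the sender discards its half. Otherwise it delivers its half and tells the receiver to do the same.
\end{enumerate}
The throughput is $\eta$. The sender holds $W$ qubits and the receiver about $\eta W$.

\subsection{FEC Based Protocol}
In \qfec, the sender encodes halves of Bell pairs into a block of $b$ packets. At the end of the block the receiver decodes, and both ends deliver their halves. There are codes of rate $(1-2p)^+-o(1)$ whose entanglement fidelity tends to one as $b\to\infty$~\cite{bds}. Each end holds $O(b)$ qubits, and no feedback is used.

\section{Finite-Window Performance Analysis}
\label{s:finite}

\subsection{Assumptions}
Time consists of slots $1,\dots,T$. In each slot the sender transmits one qubit. It is lost independently with probability $p\in(0,1)$, and the receiver sees whether it was lost. Classical messages of any length travel reliably in both directions. We shift the receiver's clock by the forward propagation delay. Thus the packet and message sent in slot $t$ arrive in slot $t$, while feedback sent in slot $t$ reaches the sender in slot $t+W$.

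Each node keeps an unlimited classical \emph{record} of its measurement outcomes, random choices and received messages. Its \emph{buffer} is all the quantum memory that it carries from one slot to the next: $S$ qubits at the sender and $Q$ at the receiver. In each slot a node may apply any quantum instrument (an operation with a classical outcome), chosen according to its record. Work space within a slot is free. All systems are finite dimensional, and there is no initial entanglement.

In an \emph{ACK protocol}, the feedback only reports which packets arrived. Otherwise feedback is arbitrary, and may depend on measurements of the packets.

\subsection{Performance Metrics}
By slot $T$ the sender delivers qubits $U_1,\dots,U_N$ and the receiver delivers $V_1,\dots,V_N$, in order and possibly at random times. Delivered qubits are not touched again. The \emph{throughput} is $N/T$. The \emph{error} $\epsilon$ is one minus the average over $i$ of the overlap $\langle\beta|\sigma_i|\beta\rangle$, where $\sigma_i$ is the state of $U_iV_i$ and $|\beta\rangle$ is a fixed Bell state.

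\begin{define}
A protocol is \emph{synchronous} if $U_i$ and $V_i$ are always delivered in the same slot.
\end{define}

This rule keeps a node from using its application as extra storage for an unfinished pair. Both \qarq\ and \qfec\ obey it. We assume it throughout this section and drop it in Section~\ref{s:path}. Put
\[
\delta(x)=h_2(x)+x\log_2 3,\qquad \delta=\delta(\epsilon),\qquad
n=\frac{(1-2\delta)N}{\lceil T/W\rceil},
\]
where $h_2$ is the binary entropy. We will bound $n$, the number of pairs per round trip discounted for errors.

\subsection{Entropy Accounting}
Let $H$ and $I$ denote von Neumann entropy and mutual information in bits. Conditioning on a classical variable means averaging over it, and the sizes of systems may depend on its value. We use the chain rule, strong subadditivity, data processing and the following standard facts~\cite{wilde}. If $A$ has $a$ qubits, then $|H(A|B)|\le a$ and $I(A;B|C)\le2a$. For disjoint systems, weak monotonicity states that
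\begin{equation}\label{e:wm}
H(A|B)+H(A|C)\ge0 .
\end{equation}
Finally, two qubits with overlap $1-x$ with $|\beta\rangle$ satisfy
\begin{equation}\label{e:fano}
H(U_i|V_i)\le-1+\delta(x).
\end{equation}
Indeed, twirling by local unitaries can only increase the conditional entropy, and the resulting isotropic state gives equality.

Divide time into $\lceil T/W\rceil$ \emph{frames} of $W$ slots, adding idle slots at the end. At the start of a frame, let $A$ be the sender's buffer and let $B$ be the receiver's buffer and record. Let $Z$ be the sender's record together with all feedback sent in earlier frames. Feedback cannot arrive in the frame in which it is sent, so a frame can be executed in three steps.
\begin{enumerate}
\item The sender turns $A$ into its new buffer $A'$, the halves $U$ that it delivers in this frame, and the packets $X=X_1\cdots X_W$. Its outcomes are appended to $Z$. We write $P=A'U$.
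\item The channel turns $X$ into $\hat X=(G,X_G)$, where $G$ is the set of packets that arrive. Let $L$ be the set of lost packets.
\item By an operation depending on $Z$, the receiver turns $B\hat X$ into $B'$, the halves $V$ that match $U$, and feedback $C$. Then $C$ is appended to $Z$.
\end{enumerate}
\emph{Within a frame, all entropies are conditioned on $Z$ as it stands after step~1, and on any random index sets that appear.} Let $K$ be the expected number of qubits in $U$, and put $e=K+H(U|V)$. Sums without an index run over frames.

\begin{lemma}\label{l:rel}
We have $\sum K=N$ and $\sum e\le N\delta$. For every system $Y$ disjoint from $U$, $B$ and $\hat X$,
\begin{equation}\label{e:rel}
H(U|B\hat X)\le-K+e,\qquad H(U|Y)\ge K-e .
\end{equation}
\end{lemma}
\begin{proof}
The value $z$ of $Z$ determines which pairs are delivered in the frame. Let $\epsilon_{i,z}$ be the error of such a pair $i$ given $z$. Strong subadditivity and~\eqref{e:fano} give $e\le\sum_z\Pr\{Z=z\}\sum_i\delta(\epsilon_{i,z})$. Over all frames, the weights in this sum total $N$ and the weighted mean of the errors is $\epsilon$. Concavity of $\delta(\cdot)$ gives $\sum e\le N\delta$. The first inequality in~\eqref{e:rel} is data processing, and the second follows from~\eqref{e:wm}.
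\end{proof}

The next lemma accounts for entanglement carried between frames. For the analysis, we may in each frame \emph{set aside} a system $Y$ that is generated from $X$ jointly with $\hat X$ and that no node touches. Let $F$ collect the systems set aside in earlier frames. Define the \emph{gain} of a frame by
\[
g=I(P;B\hat X|FY)-I(PX;B|F).
\]

\begin{lemma}\label{l:gain}
$\sum g\ge2(1-\delta)N$ and $g\le I(P;\hat X|FY)$.
\end{lemma}
\begin{proof}
Let $\Phi=I(A;B|FZ)$ at the start of the frame, and let $\Phi'$ be its value at the start of the next. Step~1 acts only on $A$, so data processing and the chain rule give $I(PX;B|F)\le\Phi$. Step~3 and Lemma~\ref{l:rel} give
\begin{align*}
I(P;B\hat X|FY)&\ge I(A'U;B'VC|FY)\\
&\ge I(A';B'|FYC)+H(U|A'FY)-H(U|V)\ \ge\ \Phi'+2(K-e).
\end{align*}
Hence $g\ge\Phi'-\Phi+2(K-e)$. Since $\Phi$ is initially zero and never negative, summing proves the first claim. For the second, write
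\[
I(P;B\hat X|FY)=I(P;\hat X|FY)+I(P;B|FY\hat X).
\]
The last term is at most $I(PY\hat X;B|F)\le I(PX;B|F)$.
\end{proof}

For $\theta\in[0,1]$, let $X_\theta$ be a random subset of the packets that contains each one independently with probability $\theta$. Thus $X_G$ is distributed as $X_\eta$, and $X_L$ as $X_p$.

\begin{lemma}\label{l:conc}
If $Y$ is disjoint from $X$, then $H(X_\theta|Y)$ is a concave polynomial in $\theta\in[0,1]$ that vanishes at $0$ and has slope in $[-W,W]$.
\end{lemma}
\begin{proof}
The derivative is $\sum_{i=1}^W\E\,H(X_i|YX_{\cI\setminus\{i\}})$, where $\cI$ is the random subset. Each term lies in $[-1,1]$ and is nonincreasing in $\theta$ by strong subadditivity.
\end{proof}

We will use the functions
\[
h(\theta)=H(X_\theta),\quad a(\theta)=I(A';X_\theta),\quad u(\theta)=I(U;X_\theta|A'),\quad
c(\theta)=I(P;X_\theta)=a(\theta)+u(\theta).
\]
With nothing set aside, Lemma~\ref{l:gain} and Lemma~\ref{l:rel} (with $Y=A'X_L$) give
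\begin{equation}\label{e:basic}
\sum c(\eta)\ge2(1-\delta)N,\qquad u(p)\le e .
\end{equation}
When proving a bound in terms of $Q$, we may assume that the receiver also feeds back its whole record, since the sender can ignore it. Given $Z$, the system $B$ then has $Q$ qubits. By~\eqref{e:rel}, $I(U;BX_G|A')\ge2(K-e)$, and therefore
\begin{equation}\label{e:rec}
u(\eta)\ge2(K-e-Q).
\end{equation}

\subsection{Low-Loss Analysis}

\begin{lemma}\label{l:low}
If $p\le1/2$, then $n\le(1-2p)W+p\min\{S,Q/\eta\}$.
\end{lemma}
\begin{proof}
Note that $\eta-p=1-2p\ge0$. The slope of $H(X_\theta|P)=h(\theta)-c(\theta)$ is at least $-W$, and $c(p)\le a(p)+e$. Hence
\begin{equation}\label{e:c}
c(\eta)\le e+a(p)+h(\eta)-h(p)+(\eta-p)W .
\end{equation}
Concavity of $H(X_\theta|A')=h(\theta)-a(\theta)$ gives
\begin{equation}\label{e:a}
\eta\,a(p)-p\,a(\eta)\le\eta\,h(p)-p\,h(\eta).
\end{equation}

\emph{Sender's buffer.} The sets $G$ and $L$ are disjoint, so~\eqref{e:wm} gives $a(p)+a(\eta)\le2H(A')\le2S$. Adding $p$ times this to~\eqref{e:a} yields $a(p)\le\eta h(p)-ph(\eta)+2pS$. Substituting in~\eqref{e:c},
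\[
c(\eta)\le e+2pS+(\eta-p)W+\eta\big(h(\eta)-h(p)\big)+(\eta-p)h(p).
\]
By Lemma~\ref{l:conc}, the last two terms total at most $(\eta-p)W$. Thus $c(\eta)\le e+2pS+2(\eta-p)W$. Summing over frames and using~\eqref{e:basic} gives $n\le(\eta-p)W+pS$.

\emph{Receiver's buffer.} Now use~\eqref{e:a} alone to eliminate $a(p)$ from~\eqref{e:c}:
\[
c(\eta)\le e+\Big(1-\frac p\eta\Big)h(\eta)+(\eta-p)W+\frac p\eta\,a(\eta).
\]
Insert $h(\eta)\le\eta W$, $a(\eta)=c(\eta)-u(\eta)$ and~\eqref{e:rec} to obtain
\[
\Big(1-\frac p\eta\Big)c(\eta)+\frac p\eta\cdot2(K-e)\le e+2(\eta-p)W+\frac{2pQ}\eta .
\]
The left side sums to at least $2(1-\delta)N$, so $n\le(\eta-p)W+pQ/\eta$.
\end{proof}

\subsection{High-Loss Analysis}

\begin{lemma}\label{l:highQ}
If $p\ge1/2$, then $n\le Q$.
\end{lemma}
\begin{proof}
The function $u$ is nondecreasing, so $2(K-e-Q)\le u(\eta)\le u(p)\le e$. Sum over frames.
\end{proof}

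Our first bound on the sender's buffer holds for a wider class of channels.

\begin{define}
A channel is \emph{$k$-extendible} if it is the marginal on $Y_k$ of a channel with outputs $Y_1,\dots,Y_k$ that is invariant under permutations of these outputs. We call $Y_1,\dots,Y_{k-1}$ the \emph{spare} outputs.
\end{define}

The erasure channel is $k$-extendible when $\eta\le1/k$: route the packet to at most one output, choosing each with probability $\eta$. Any number of parallel uses of a $k$-extendible channel is again $k$-extendible. Lemmas~\ref{l:rel} and~\ref{l:gain} hold for every memoryless channel, with $\hat X$ its output over a frame.

\begin{lemma}\label{l:ext}
If each slot carries one use of a $k$-extendible channel, $k\ge2$, then $n\le S/k$.
\end{lemma}
\begin{proof}
Let $Y_1,\dots,Y_k$ be the outputs over a frame, with $\hat X=Y_k$. The numbers
\[
a_j=I(A';Y_{j+1}|BFY_{\le j}),\qquad 0\le j\le k-1,
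\]
sum to at most $2S$. Choose $j$ with $a_j\le2S/k$ and set aside $Y_{\le j}$. By symmetry, we may replace $\hat X$ by $Y_{j+1}$ in the gain, so
\[
g=I(P;B|FY_{\le j})+a_j+I(U;Y_{j+1}|A'BFY_{\le j})-I(PX;B|F).
\]
If $j\ge1$, the first term is at most $I(PX;B|F)$. The third is at most $H(U|BY_1)+K\le e$, by symmetry and~\eqref{e:rel}.

If $j=0$, the third term is at most $I(U;Y_1|A'F)+I(B;Y_1|PF)$. Here $I(U;Y_1|A'F)\le e$ by~\eqref{e:rel}, because $Y_1$ is disjoint from $\hat X$. Moreover,
\[
I(P;B|F)+I(B;Y_1|PF)=I(PY_1;B|F)\le I(PX;B|F).
\]
In both cases $g\le2S/k+e$, and Lemma~\ref{l:gain} completes the proof.
\end{proof}

For the erasure channel this gives $S/\lfloor1/\eta\rfloor$, whereas \qarq\ achieves $\eta S$. For ACK protocols we remove the rounding with the following inequality. It limits how strongly the sender can favor the received packets over the lost ones, even when it acts after learning which are which.

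\begin{lemma}\label{l:slide}
Let $\eta\le1/2$, and take any state on $A'BX$, independent of $G$. For each value of $G$, apply an arbitrary channel $\Lambda_G$ from $A'$ to two systems $R,D$. Then
\[
\Delta:=\E\big[H(R|BDX_L)-H(R|BDX_G)\big]\le\eta\,I(A';X|B).
\]
\end{lemma}
\begin{proof}
Put $f(\theta)=I(A';X_\theta|B)$. For fixed $G$ and a set $\cI$ of packets, put $\varphi(\cI)=I(R;X_\cI|BD)$, so that $\Delta=\E[\varphi(G)-\varphi(L)]$. For disjoint $\cI,\cI'$,
\begin{equation}\label{e:inc}
0\le\varphi(\cI\cup\cI')-\varphi(\cI)\le I(RD;X_{\cI'}|BX_\cI)\le I(A';X_{\cI'}|BX_\cI).
\end{equation}
The right side does not involve $\Lambda_G$. We may therefore average~\eqref{e:inc} over sets that depend on $G$. Comparing $L$ with the empty set, and then $G$ with the full set, gives
\begin{equation}\label{e:ends}
\Delta\le f(\eta),\qquad \Delta\le f(1)-f(p).
\end{equation}

Next, give the packets independent uniform labels in $[0,1)$. Identify an interval with the set of packets whose labels it contains, and take $G=[0,\eta)$. Fix $\theta\in[\eta,p]$. Then $[0,\theta)\supseteq G$ and $[\eta,\eta+\theta)\subseteq L$. Slide the first interval onto the second in $r$ steps of length $d=\eta/r$. In the step that starts at $x$, the decrease of $\varphi$ is
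\[
\varphi([x,x+\theta))-\varphi([x+d,x+d+\theta))
\le\varphi([x,x+\theta))-\varphi([x+d,x+\theta)).
\]
By~\eqref{e:inc}, its mean is at most $f(\theta)-f(\theta-d)$. Hence $\Delta\le r\big(f(\theta)-f(\theta-\eta/r)\big)$. Since $f$ is a polynomial, letting $r\to\infty$ gives $\Delta\le\eta f'(\theta)$. Integrating over $[\eta,p]$,
\[
(p-\eta)\Delta\le\eta\big(f(p)-f(\eta)\big).
\]
Adding $\eta$ times each inequality in~\eqref{e:ends} yields $\Delta\le\eta f(1)$.
\end{proof}

\begin{lemma}\label{l:ack}
If $p\ge1/2$, then every ACK protocol has $n\le\eta S$.
\end{lemma}
\begin{proof}
Let $E$ consist of the packets lost in earlier frames. At the start of a frame define
\[
\Psi=\sup\big[H(R|EDZ)-H(R|BDZ)\big],
\]
where the supremum is over channels from $A$ to $RD$, which may depend on $Z$. We have $0\le\Psi\le I(A;B|EZ)\le2S$, and $\Psi=0$ initially.

Take any test channel in the definition of the next value $\Psi'$. The feedback is just $G$, so for each value of $Z$ this test is a family $\Lambda_G$ acting on $A'$. Let $\psi$ be its value. Given $Z$ and $G$, the system $B'$ is the output of a channel on $BX_G$. Data processing and Lemma~\ref{l:slide} give
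\begin{equation}\label{e:psi1}
\psi\le H(R|EDX_L)-H(R|BDX_G)\le H(R|EDX_L)-H(R|BDX_L)+2\eta S .
\end{equation}

Now build a test channel for $\Psi$. It performs step~1, samples $G$, applies $\Lambda_G$ and discards $X_G$. Its first output is $UR$. Its second consists of $D$, $X_L$, $G$ and the outcomes of step~1. Thus
\begin{equation}\label{e:psi2}
\Psi\ge H(UR|EDX_L)-H(UR|BDX_L).
\end{equation}
By~\eqref{e:rel}, $H(U|REDX_L)\ge K-e$. Since $p\ge\eta$, we also have
\[
H(U|RBDX_L)\le H(U|BX_p)\le H(U|BX_\eta)\le-K+e .
\]
Expanding~\eqref{e:psi2} by the chain rule and comparing with~\eqref{e:psi1} gives $\psi+2(K-e)\le\Psi+2\eta S$. Take the supremum to replace $\psi$ by $\Psi'$, and sum over frames.
\end{proof}

\begin{theorem}\label{t:finite}
Every synchronous protocol on the erasure link satisfies
\begin{equation}\label{e:finite}
n\le(1-2p)^+W+\min\{p,\eta\}\cdot\min\{W,\,S,\,Q/\eta\},
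\end{equation}
provided that $p\le1/2$, or $1/\eta$ is an integer, or it is an ACK protocol. On any $k$-extendible channel with $k\ge2$, every synchronous protocol satisfies $n\le S/k$.
\end{theorem}
\begin{proof}
Since $c(\eta)\le2\eta W$, \eqref{e:basic} gives $n\le\eta W=(1-2p)^+W+\min\{p,\eta\}W$. The remaining bounds are Lemmas~\ref{l:low}, \ref{l:highQ}, \ref{l:ext} and~\ref{l:ack}.
\end{proof}

\section{Asymptotic Performance Analysis}
\label{s:asym}

\subsection{Single Link Analysis}
Fix $s,q\ge0$. Call $\rho$ \emph{achievable} if some sequence of protocols has $W\to\infty$, $T/W\to\infty$, $\epsilon\to0$ and $N/T\to\rho$, with $S\le(s+o(1))W$ and $Q\le(q+o(1))W$. Put
\[
\rho^*=(1-2p)^++\min\{p,\eta\}\cdot\min\{1,\,s,\,q/\eta\}.
\]

\begin{lemma}\label{l:ach}
Synchronous ACK protocols achieve $\rho^*$.
\end{lemma}
\begin{proof}
Run \qarq\ in an evenly spread fraction $x=\min\{1,s,q/\eta\}$ of the slots. This needs at most $xW+1$ qubits at the sender. Give it $\lceil\eta xW+W^{2/3}\rceil$ qubits at the receiver, and drop any packet that finds this space full. The sender can infer the drops from the ACKs. By Hoeffding's inequality, a packet is dropped with probability $o(1)$. In the other slots run \qfec\ with $b=\lfloor\sqrt W\rfloor$, which needs $o(W)$ more qubits.

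With probability tending to one, the number of pairs produced is at least $(x\eta+(1-x)(1-2p)^+-o(1))T=(\rho^*-o(1))T$. Fix $N$ at this level, stop after $N$ pairs, and fill any shortfall with arbitrary qubits in the last slot. Then $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{t:exact}
The largest throughput achievable by synchronous ACK protocols is $\rho^*$. The same holds for synchronous protocols with arbitrary feedback if $p\le1/2$ or $1/\eta$ is an integer. In the remaining cases, their largest throughput lies between $\rho^*$ and $(1+1/k)\rho^*$, where $k=\lfloor1/\eta\rfloor$.
\end{theorem}
\begin{proof}
The exact statements follow from Theorem~\ref{t:finite} and Lemma~\ref{l:ach}. In the remaining cases, the bound $n\le\eta W$ and Lemmas~\ref{l:highQ} and~\ref{l:ext} give $\rho\le\min\{\eta,q,s/k\}$. Finally, $1/k\le(1+1/k)\eta$.
\end{proof}

\subsection{Multi-Hop Analysis}
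\label{s:path}
Consider a path of nodes $v_0,\dots,v_m$, where link $\ell$ joins $v_{\ell-1}$ and $v_\ell$. In each slot, link $\ell$ carries one use of a $k_\ell$-extendible channel in a fixed direction. Every channel qualifies with $k_\ell=1$. Its dimension is arbitrary, so the bandwidth is unrestricted. A link is \emph{forward} if it points toward $v_m$.

Classical messages travel both ways along the links, and there is no other communication. Link $\ell$ has round-trip time $W_\ell$. We shift the clocks so that packets and messages have delay $0$ in the direction of the link, and messages have delay $W_\ell$ against it. Within a slot, nodes act in an order consistent with the directions of the links.

All nodes may apply arbitrary instruments. The ends $v_0$ and $v_m$ deliver the $U_i$ and $V_i$ \emph{whenever they choose}. Let $M$ be the total buffer size of $v_0,\dots,v_{m-1}$, and let $\kappa$ be the sum of $k_\ell-1$ over the forward links.

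\begin{theorem}\label{t:path}
Every protocol on such a path satisfies
\[
(1-3\sqrt\delta)\,N\sum_{\ell\ \mathrm{forward}}(k_\ell-1)W_\ell\ \le\ (1+2\kappa\sqrt\delta)\,M\,(T+\max_\ell W_\ell).
\]
\end{theorem}

The proof has to handle two new issues. The sender may have delivered arbitrarily many halves of unfinished pairs, and one buffered qubit might serve several links at once.

\begin{proof}
We may assume $\delta<1/9$. Realize each forward channel by its extension, and let the nodes idle after slot $T$. Fix $\gamma\in(0,1)$.

\emph{Step 1: a potential for one link.}
Fix a forward link $\ell$ with $k=k_\ell\ge2$ and an offset $r\in\{1,\dots,W_\ell\}$. Let frames end at slots $r,r+W_\ell,\dots$, up to the first of these that is at least $T$. Treat $v_0,\dots,v_{\ell-1}$ as one sender, with buffers $A$ and with $Z$ as before. Treat the other nodes as one receiver, and include its delivered halves in $B$. Each frame again splits into three steps. In the frame ending at slot $t$, the value of $Z$ after step~1 is exactly the records of $v_0,\dots,v_{\ell-1}$ at the end of slot $t$.

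Let $\bar U$ be all halves delivered so far by $v_0$. Let $E$ be all spare outputs so far of the forward links before $\ell$. In each frame draw $j$ independently: it equals $k-1$ with probability $\gamma$, and is otherwise uniform on $\{0,\dots,k-2\}$. Add $j$ and the spare outputs $Y_{\le j}$ of link $\ell$ to $F$. These draws do not affect the protocol. In this proof we show the conditioning on $Z$ explicitly. The potential is
\[
\Phi=I(\bar UA;B|ZEF).
\]
It starts at zero. At the end, \eqref{e:fano} and concavity give $H(\bar U|V_1\cdots V_N)\le-(1-\delta)N$, so $H(\bar U|ZEF)\ge(1-\delta)N$ by~\eqref{e:wm}. The final state therefore satisfies
\begin{equation}\label{e:final}
\Phi\ge2(1-\delta)N,\qquad I(\bar U;ZEF)\le N\delta .
\end{equation}

\emph{Step 2: the increase in one frame.}
Write $\Omega=ZEF$ and $P=\bar UA'$, both taken after step~1. That step is local to the sender, so $I(PX;B|\Omega)\le\Phi$. As in Lemma~\ref{l:gain},
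\[
\Phi'\le\E_j\,I(P;BY_k|\Omega Y_{\le j})\le\Phi+\E_j\,I(P;Y_k|\Omega Y_{\le j}).
\]
By symmetry we may replace $Y_k$ by $Y_{j+1}$. The chain rule then gives
\begin{equation}\label{e:step}
\Phi'-\Phi\le\frac{\lambda+\mu_{\ell,t}}{k-1}+\gamma\,I(P;Y_k|\Omega Y_{<k}),
\end{equation}
where $t$ is the last slot of the frame and
\[
\lambda=I(\bar U;Y_{<k}|\Omega),\qquad \mu_{\ell,t}=I(A';Y_{<k}|\bar U\Omega).
\]

The last mutual information in~\eqref{e:step} is at most $2K+4M$, where $K$ is the expected number of halves that $v_0$ delivers in the frame. Those halves and $A'$ contribute at most $2K+2M$. The earlier halves $\bar U_{\rm old}$ contribute at most $I(\bar U_{\rm old};A|ZEF)\le2M$, evaluated at the start of the frame, because $Y_{\le k}$ and the new parts of $Z$ and $E$ are generated from $A$ and $Z$.

To bound $\sum\lambda$, expand the final $I(\bar U;ZEF)$ by the chain rule in the order in which the systems were added. With probability $\gamma$, a frame adds all of $Y_{<k}$ to $\Omega$. The final $\bar U$ contains the current one, so that frame contributes at least $\gamma\lambda$. Hence $\sum\lambda\le N\delta/\gamma$ by~\eqref{e:final}. Summing~\eqref{e:step} and using $k-1\ge1$,
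\begin{equation}\label{e:one}
2N(k_\ell-1)\Big(1-\delta-\gamma-\frac\delta{2\gamma}\Big)\le\sum_t\big(\mu_{\ell,t}+4\gamma M(k_\ell-1)\big),
\end{equation}
where $t$ runs over the frame ends for offset $r$.

\emph{Step 3: the links share one budget.}
Fix $t$ and all the draws $j$. Let $\mathbf A$ be the buffers of $v_0,\dots,v_{m-1}$ at the end of slot $t$. For each link considered above, take the frame that ends at $t$, if there is one. Write $\Omega_\ell$ for its conditioning system and $Y^\ell$ for its spare outputs. Since $A'$ is part of $\mathbf A$,
\[
I(A';Y^\ell|\bar U\Omega_\ell)\le H(\mathbf A|\bar U\Omega_\ell)-H(\mathbf A|\bar U\Omega_\ell Y^\ell).
\]
If $\ell<\ell'$, then $\Omega_{\ell'}$ contains all records and spare outputs before link $\ell'$ through slot $t$. In particular, it contains $\Omega_\ell Y^\ell$. By strong subadditivity, the sum of these differences is at most the first entropy minus the last, which is at most $2M$. Averaging over the draws gives $\sum_\ell\mu_{\ell,t}\le2M$.

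Now sum~\eqref{e:one} over the $W_\ell$ offsets and over $\ell$. For each link, a slot ends at most one frame, and no frame ends after slot $T+\max_\ell W_\ell$. The right sides thus total at most $(2M+4\gamma M\kappa)(T+\max_\ell W_\ell)$. Letting $\gamma$ decrease to $\sqrt\delta$ proves the theorem.
\end{proof}

The theorem has a mirror image for backward links. With $\kappa$ fixed in each direction, throughput $\rho$ at vanishing error therefore needs a total buffer of asymptotically at least $\frac\rho2\sum_\ell(k_\ell-1)W_\ell$, for any choice of directions. This includes designs with sources or detectors between repeaters. For forward erasure links the bound is nearly attained.

\begin{theorem}\label{t:hop}
Fix $m$, $\rho>0$ and $\eta_1,\dots,\eta_m\in(0,1/2]$. Suppose that all links are forward, and that link $\ell$ carries at least $\rho/\eta_\ell$ qubits per slot, each arriving independently with probability $\eta_\ell$. Let $\min_\ell W_\ell\to\infty$ and $T/\max_\ell W_\ell\to\infty$. For throughput tending to $\rho$ with vanishing error, a total buffer of
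\[
(1-o(1))\,\rho\sum_\ell\big(\lfloor1/\eta_\ell\rfloor-1\big)W_\ell
\]
is necessary, and $(1+o(1))\,\rho\sum_\ell(1/\eta_\ell+1)W_\ell$ is sufficient.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{t:path}. For sufficiency, run \qarq\ on link $\ell$ at $\rho/\eta_\ell$ packets per slot. As in Lemma~\ref{l:ach}, its two ends need $\rho W_\ell/\eta_\ell$ and $\rho W_\ell$ qubits, up to $o(W_\ell)$. Divide time into blocks of $b=\lfloor\min_\ell\sqrt{W_\ell}\rfloor$ slots, starting after slot $\max_\ell W_\ell$.

At the end of each block, every link supplies exactly $\lfloor\rho b-b^{2/3}\rfloor$ of the pairs confirmed during that block and discards the rest. A shortfall has probability $o(1)$ and is filled with arbitrary qubits. The intermediate nodes join the pairs by Bell measurements. The outcomes reach $v_m$ in the same slot, and $v_m$ applies the Pauli corrections. The blocks add only $O(b)$ buffer space per node.
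\end{proof}

\section{Extensions and Implications}
\label{s:ext}

\subsection{Optical Links}
A pure-loss optical channel of transmissivity $\eta\le1/k$ is $k$-extendible: attenuate by $k\eta$, then split the light equally $k$ ways. This holds for any number of modes and any finite cutoff on the photon number, and the bounds for extendible channels depend on neither. They therefore cover multiphoton and high-dimensional encodings. For $\eta\le1/2$, a synchronous protocol has $n\le S/\lfloor1/\eta\rfloor$. Given enough modes and receiver memory, \qarq\ with single photons delivers $\eta S$ pairs per round trip.

\subsection{Asynchronous Delivery}
Without the synchronous rule, exceeding the throughput of FEC still requires a sender buffer linear in $W$.

\begin{theorem}\label{t:async}
On the erasure link, with arbitrary feedback and delivery times, every achievable throughput satisfies $\rho\le(1-2p)^++s$.
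\end{theorem}
\begin{proof}
For $p\ge1/2$, apply Theorem~\ref{t:path} with $m=1$ and $k_1=2$. For $p<1/2$, repeat Steps~1 and~2 of its proof with $\hat X$ in place of $Y_k$. This time set aside $(L,X_L)$ with probability $\gamma$, and nothing otherwise. In the first case $\Phi$ increases by at most $2W$. In the second, by Lemma~\ref{l:conc}, it increases by at most
\[
I(P;X_\eta|\Omega)\le I(P;X_p|\Omega)+2(1-2p)W\le\lambda+2S+2(1-2p)W,
\]
where $\lambda=I(\bar U;X_L|\Omega L)$. As before, $\sum\lambda\le N\delta/\gamma$. Sum over frames, use~\eqref{e:final}, and let $\epsilon\to0$ and then $\gamma\to0$.
\end{proof}

The delivery rule can change the constant, as the next example shows.

\begin{theorem}\label{t:sharp}
For every odd $k\ge3$ there is a $k$-extendible channel on which a sender with $k-1$ qubits delivers one perfect pair per round trip. Hence the constant $k_\ell-1$ in Theorem~\ref{t:path} cannot be increased for these $k$.
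\end{theorem}
\begin{proof}
The channel takes $k$ qubits and outputs a uniformly random one together with its index. Assigning the qubits to $k$ outputs by a random permutation shows that it is $k$-extendible.

On the qubits $UX_1\cdots X_k$, the Pauli operators $\sigma_x^{\otimes(k+1)}$ and $\sigma_z^{\otimes(k+1)}$ commute. Their joint $+1$ eigenspace has dimension $2^{k-1}$. The sender maximally entangles its buffer with this space, delivers $U$ at once, and transmits the $X_i$. One round trip later it learns which index $i$ arrived.

Pair $U$ with $X_i$, and pair the other $k-1$ qubits arbitrarily. Products of Bell states on these pairs diagonalize both operators, so some of them form a basis of the eigenspace. The sender measures its buffer in the matching basis and announces the Bell state of $UX_i$. The receiver applies a Pauli correction and delivers $X_i$. The sender starts the next round in the same slot.
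\end{proof}

By Lemma~\ref{l:ext}, a synchronous protocol needs $k$ qubits for this rate.

\subsection{Implications for Protocol Design}

\begin{table}[ht]
\caption{Asymptotic performance on one erasure link ($0\le x\le1$).}
\label{t:sum}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Protocol & Throughput & Sender buffer & Receiver buffer\\
\hline\hline
Classical block FEC & $1-p$ & $o(W)$ & $o(W)$\\ \hline
\qfec & $(1-2p)^+$ & $o(W)$ & $o(W)$\\ \hline
\qarq & $1-p$ & $W$ & $(1-p)W$\\ \hline
Time sharing & $(1-2p)^++x\min\{p,1-p\}$ & $xW$ & $x(1-p)W$\\ \hline
\end{tabular}
\end{table}

In the exact cases of Theorem~\ref{t:exact}, each quantum row of Table~\ref{t:sum} is optimal, and extra memory at one end cannot make up for a shortage at the other. On a low-loss link, a full window of memory buys only the last $p$ of throughput. On a high-loss link, throughput is proportional to memory until the link saturates.

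As an example, take $50$\,km of fiber with $\eta=0.1$ and a round-trip time of $0.5$\,ms. At vanishing error, a synchronous sender with $100$ qubits delivers at most $2\times10^4$ pairs per second, whatever its bandwidth. Sustaining $10^6$ pairs per second over twenty such forward links requires at least $9\times10^4$ qubits. To leading order, hop-by-hop \qarq\ uses $1.1\times10^5$.

\section{Related Work}
\label{s:rel}

We know of no earlier converse that bounds all protocols in terms of quantum buffer size and feedback delay. The closest work falls into four groups.

\noindent\textbf{Classical Reliable Transfer:}
The comparison of ARQ and FEC by buffer cost at large $W$, and the question of limited buffers, come from~\cite{gt}. That paper studies two specific protocols for classical packets. Our proofs do not use its results.

\noindent\textbf{Quantum Capacities:}
Bennett, DiVincenzo and Smolin~\cite{bds} found the two endpoints of Theorem~\ref{t:exact}. Leung, Lim and Shor~\cite{lls} studied feedback without free forward messages, also by tracking the information in lost packets. Bounds per channel use are known for optical links~\cite{tgw,plob}, repeater networks~\cite{pir} and repeaters with internal loss~\cite{laurenza}. When converted to rates per second, they grow in proportion to the bandwidth. Our bounds for extendible channels do not depend on it.

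\noindent\textbf{Memory in Repeater Protocols:}
Jones et al.~\cite{jones} analyze a form of \qarq, including its yield of about $\eta S$ pairs per round trip and the buffer ratio $Q/S\approx\eta$. Munro et al.~\cite{munro} avoid long-lived memory by coding over low-loss links. Memory costs of particular architectures are studied in~\cite{razavi,mural,patil,elsayed}. These works concern specified families of protocols.

\noindent\textbf{Entropy Methods:}
The potential $\Phi$ follows squashed entanglement~\cite{cw} and its use for adaptive protocols~\cite{tgw}. The division by $k$ in Lemma~\ref{l:ext} is the monogamy argument of Koashi and Winter~\cite{kw}, which Gao, Junge and LaRacuente~\cite{gjl} applied to randomly selected subsystems and erasure channels. Extendibility is used for communication bounds in~\cite{kdww}. The potential $\Psi$ adapts the symmetric side channel quantity of Smith, Smolin and Winter~\cite{ssw}. Lemma~\ref{l:conc} is standard, and averages of this kind give quantum Singleton bounds~\cite{ghw}. Lemma~\ref{l:slide} is an entropic analogue of the Erd\H{o}s--Ko--Rado bound, and its intervals are in the spirit of Katona's proof~\cite{katona}. The state in Theorem~\ref{t:sharp} purifies a generalized Smolin state~\cite{smolin,ah}.

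\section{Conclusion}
\label{s:conc}

For quantum packets, any throughput above that of FEC requires a buffer proportional to the bandwidth-delay product. Among synchronous ACK protocols on an erasure link, time sharing between ARQ and FEC is asymptotically optimal at every loss probability. On high-loss forward paths, no repeater design needs much less memory than hop-by-hop ARQ at vanishing error.

Three cases are bounded here but not determined exactly: arbitrary feedback when $p>1/2$ and $1/(1-p)$ is not an integer, asynchronous delivery on the erasure link, and the constant for paths. Networks with cycles, and links that carry qubits in both directions, are not covered.

\begin{thebibliography}{99}
\bibitem{gt} M. Ghaderi and D. Towsley, ``On the scalability of reliable data transfer in high speed networks,'' arXiv:1307.7164, 2013.
\bibitem{bds} C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, ``Capacities of quantum erasure channels,'' \emph{Phys. Rev. Lett.}, vol. 78, 3217, 1997.
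\bibitem{jones} C. Jones, D. Kim, M. T. Rakher, P. G. Kwiat, and T. D. Ladd, ``Design and analysis of communication protocols for quantum repeater networks,'' arXiv:1505.01536, 2015.
\bibitem{tgw} M. Takeoka, S. Guha, and M. M. Wilde, ``The squashed entanglement of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.
\bibitem{plob} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.}, vol. 8, 15043, 2017.
\bibitem{pir} S. Pirandola, ``End-to-end capacities of a quantum communication network,'' arXiv:1905.12674, 2019.
\bibitem{wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.
\bibitem{lls} D. Leung, J. Lim, and P. Shor, ``On the capacity of erasure channel assisted by back classical communication,'' arXiv:0710.5943, 2007.
\bibitem{laurenza} R. Laurenza, N. Walk, J. Eisert, and S. Pirandola, ``Rate limits in quantum networks with lossy repeaters,'' arXiv:2110.10168, 2021.
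\bibitem{munro} W. J. Munro, A. M. Stephens, S. J. Devitt, K. A. Harrison, and K. Nemoto, ``Quantum communication without the necessity of quantum memories,'' \emph{Nat. Photon.}, vol. 6, 777, 2012.
\bibitem{razavi} M. Razavi, M. Piani, and N. L\"utkenhaus, ``Quantum repeaters with imperfect memories: Cost and scalability,'' arXiv:0810.5334, 2008.
\bibitem{mural} S. Muralidharan, L. Li, J. Kim, N. L\"utkenhaus, M. D. Lukin, and L. Jiang, ``Optimal architectures for long distance quantum communication,'' \emph{Sci. Rep.}, vol. 6, 20463, 2016.
\bibitem{patil} A. Patil, M. Pacenti, B. Vasi\'c, S. Guha, and N. Rengaswamy, ``Quantum repeater protocol using quantum error correction for distillation,'' arXiv:2405.00849, 2024.
\bibitem{elsayed} K. S. Elsayed and A. Rizk, ``Balancing quantum memories in asymmetric repeaters for high-fidelity entanglement distribution,'' arXiv:2604.24554, 2026.
\bibitem{cw} M. Christandl and A. Winter, ``Squashed entanglement: An additive entanglement measure,'' \emph{J. Math. Phys.}, vol. 45, 829, 2004.
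\bibitem{kw} M. Koashi and A. Winter, ``Monogamy of quantum entanglement and other correlations,'' \emph{Phys. Rev. A}, vol. 69, 022309, 2004.
\bibitem{gjl} L. Gao, M. Junge, and N. LaRacuente, ``Heralded channel Holevo superadditivity bounds from entanglement monogamy,'' \emph{J. Math. Phys.}, vol. 59, 2018.
\bibitem{kdww} E. Kaur, S. Das, M. M. Wilde, and A. Winter, ``Extendibility limits the performance of quantum processors,'' \emph{Phys. Rev. Lett.}, vol. 123, 070502, 2019.
\bibitem{ssw} G. Smith, J. A. Smolin, and A. Winter, ``The quantum capacity with symmetric side channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.
\bibitem{ghw} M. Grassl, F. Huber, and A. Winter, ``Entropic proofs of Singleton bounds for quantum error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 6, 2022.
\bibitem{katona} G. O. H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory Ser. B}, vol. 13, 183, 1972.
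\bibitem{smolin} J. A. Smolin, ``Four-party unlockable bound entangled state,'' \emph{Phys. Rev. A}, vol. 63, 032306, 2001.
\bibitem{ah} R. Augusiak and P. Horodecki, ``Generalized Smolin states and their properties,'' \emph{Phys. Rev. A}, vol. 73, 012318, 2006.
\end{thebibliography}

\end{document}
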